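\documentclass[letterpaper,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\clip}{\operatorname{clip}}

\title{Poisson Matrix Completion by Rounding and a Union Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the upper bound of Cao and Xie for recovering a low-rank matrix from Poisson counts of a random subset of its entries. The estimator is the same: maximum likelihood under a nuclear norm constraint and entrywise bounds. We round the error matrix at random into a finite family, apply one scalar Chernoff bound to each member of the family, and average. No symmetrization, contraction principle or random matrix estimate is needed. The argument also strengthens the theorem. The factor $\log(d_1d_2)$ disappears from the error bound, and the failure probability drops to $e^{-(d_1+d_2)}$.
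\end{abstract}

\section{Introduction}

Poisson matrix completion asks for an estimate of an approximately low-rank intensity matrix $M\in\mathbb{R}^{d_1\times d_2}$ from counts recorded at about $m$ of its entries. Such data arise in photon-limited imaging and in the study of network traffic. The main theorem of Cao and Xie \cite[Theorem 1]{CX} states that constrained maximum likelihood has mean square error (MSE) per entry of order $\log(d_1d_2)\sqrt{r(d_1+d_2)/m}$, where $r$ is the rank parameter.

Their proof (see also the journal version \cite{CXj}) adapts the analysis of one-bit matrix completion by Davenport, Plan, van den Berg and Wootters \cite{DPBW}. A similar route to generalization bounds appears in \cite{SS,FS}. Other work on the Poisson problem concerns different estimators. Lafond \cite{Lafond} penalizes the nuclear norm of the natural parameter. Soni, Jain, Haupt and Gonella \cite{Soni} maximize a penalized likelihood over a discretized set. McRae and Davenport \cite{MD} analyze estimators of singular value thresholding type for exactly low-rank matrices. They avoid a multiplicative logarithm by means of sharp spectral norm estimates, as Liu and Weng \cite{LW} do in other noise models.

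Here we prove the theorem of \cite{CX}, for the original estimator and all parameter values, from the singular value decomposition and Markov's inequality. For comparison, the proof in \cite{CX} needs (1) symmetrization; (2) the contraction principle \cite{LT}; (3) a moment bound from \cite{DPBW} for the spectral norm of a sparse random matrix, which rests on Seginer's theorem \cite{Seginer}; (4) high moments of the largest Poisson count; and (5) a passage from Kullback--Leibler divergence through Hellinger distance to the Frobenius norm. None of these steps occurs below, and no cited result is used in the proof. The logarithmic factor came from step (4), and it disappears with that step.

The method has older sources. Approximating by an average of a few random atoms is Maurey's empirical method \cite{Pisier}. Proving an inequality for all such averages and then taking an expectation is the strategy of Schapire, Freund, Bartlett and Lee \cite{SFBL} for voting classifiers, and of Barron, Huang, Li and Luo \cite{BHLL} for $\ell_1$-penalized likelihood; see \cite{BCK} for a recent use with matrices. Random projection followed by unbiased rounding is used by Alon and Klartag \cite[Section 4]{AK} to compress inner products. What we add is an entrywise bound on the rounding error that is itself described by two integer vectors. It can therefore be included in the union bound, and this removes the need for a spectral norm estimate.

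Section \ref{sec:model} recalls the model. Section \ref{sec:bounds} states the theorem and outlines the argument. The complete proof is in the Appendix.

We write $\|X\|_F$, $\|X\|_*$ and $\|X\|_\infty=\max_{i,j}|X_{ij}|$ for the Frobenius, nuclear and entrywise maximum norms of a matrix, and $\|x\|_1$, $\|x\|_2$ for the usual vector norms. We set $t_+=\max\{t,0\}$. The map $\clip$ moves each entry of a matrix to the nearest point of $[-1,1]$. Logarithms are natural.

\section{Formulation}
\label{sec:model}

Fix $0<\beta\le\alpha$, $r\ge1$ and $0<m\le d_1d_2$. The unknown matrix $M$ belongs to the set $\mathcal{S}$ of all $X\in\mathbb{R}^{d_1\times d_2}$ with
\[
\|X\|_*\le\alpha\sqrt{rd_1d_2},\qquad \beta\le X_{ij}\le\alpha\ \text{ for all }i,j.
\]
Each index $(i,j)$ is placed in $\Omega$ independently with probability $m/(d_1d_2)$. The counts $Y_{ij}\sim\mathrm{Poisson}(M_{ij})$ are independent of each other and of $\Omega$, and those indexed by $\Omega$ are observed. Up to an additive constant, the log-likelihood is
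\[
F_{\Omega,Y}(X)=\sum_{(i,j)\in\Omega}\bigl(Y_{ij}\log X_{ij}-X_{ij}\bigr).
\]
The estimator of \cite{CX} is any maximizer
\begin{equation}
\widehat M\in\arg\max_{X\in\mathcal{S}}F_{\Omega,Y}(X).
\label{eq:mle}
\end{equation}

\section{Performance Bounds}
\label{sec:bounds}

We prove the bound (\ref{eq:new}) below. Its consequence (\ref{eq:old}) is the statement of \cite[Theorem 1]{CX}.

\begin{theorem}[Upper bound]
\label{thm:main}
Let $M\in\mathcal{S}$ and let $\widehat M$ be given by (\ref{eq:mle}). With probability at least $1-e^{-(d_1+d_2)}$,
\begin{equation}
\frac{\|M-\widehat M\|_F^2}{d_1d_2}
\le4800\,\alpha^2\sqrt{1+\frac1\beta}\,\sqrt{\frac{r(d_1+d_2)}{m}}.
\label{eq:new}
\end{equation}
In particular, let $C=2$, $C'=600$ and $T>0$. With probability exceeding $1-C/(d_1d_2)$,
\begin{equation}
\begin{split}
&\frac{\|M-\widehat M\|_F^2}{d_1d_2}
\le C'\,\frac{8\alpha T}{1-e^{-T}}\cdot\frac{\alpha\sqrt r}{\beta}\\
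&\qquad\cdot\bigl(\alpha(e^2-2)+3\log(d_1d_2)\bigr)\\
&\qquad\cdot\sqrt{\frac{d_1+d_2}{m}}\sqrt{1+\frac{(d_1+d_2)\log(d_1d_2)}{m}}.
\end{split}
\label{eq:old}
\end{equation}
When $m\ge(d_1+d_2)\log(d_1d_2)$, the last square root may be replaced by $\sqrt2$.
\end{theorem}

The proof has three steps. Lemma \ref{lem:quad} bounds the log-likelihood ratio by a quadratic in the entries of $Z=(\widehat M-M)/(2\alpha)$. Lemma \ref{lem:round} rounds $Z$ to a random matrix $B$ whose first two moments match $Z_{ij}$ and $Z_{ij}^2$ up to a tolerance $V_{ij}$, with $(B,V)$ in a fixed finite family. Lemma \ref{lem:chernoff} is a Chernoff bound for the quadratic at one pair $(B,V)$. A union bound over the family and an average over the rounding then give the theorem.

\begin{remark}
The proof in \cite{CX} takes $T=(\alpha-\beta)^2/(8\beta)$. Theorem \ref{thm:main} allows every $T>0$; if $\alpha=\beta$, the error is zero. The hypothesis $\mathrm{rank}(M)=r$ of \cite{CX} is not needed, as is also the case in \cite{CXj}. About $\widehat M$ we use only that $\widehat M\in\mathcal{S}$ and $F_{\Omega,Y}(\widehat M)\ge F_{\Omega,Y}(M)$.
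\end{remark}

\begin{remark}
The obstacle to an ordinary net argument is that $Z$ depends on the data, so its approximation error might concentrate on $\Omega$. Including $V$ in the finite family rules this out.
\end{remark}

\begin{remark}
For a fixed set $\Omega$ of size $m$, and under further conditions on the parameters, \cite[Theorem 2]{CX} gives a minimax lower bound of order $\min\{1,\alpha^{3/2}\sqrt{r\max\{d_1,d_2\}/m}\}$. We neither use nor reprove that result. Cao and Xie conjectured that the logarithmic gap between their two bounds is inherent to the Poisson problem. For fixed $\alpha$ and $\beta$, the bound (\ref{eq:new}) removes this gap.
\end{remark}

\appendices

\section{Proofs}

Throughout, put
\[
n=d_1d_2,\quad d=d_1+d_2,\quad p=m/n,\quad \kappa=1+1/\beta.
\]

\begin{lemma}
\label{lem:quad}
The matrix $Z=(\widehat M-M)/(2\alpha)$ satisfies
\[
\sum_{(i,j)\in\Omega}\Bigl[\frac{Y_{ij}}{M_{ij}}\bigl(Z_{ij}-Z_{ij}^2\bigr)-Z_{ij}\Bigr]\ge0.
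\]
\end{lemma}

\begin{proof}
For $x,\mu\in(0,\alpha]$,
\[
x-\mu-\mu\log\frac x\mu=\int_\mu^x\frac{t-\mu}{t}\,dt\ge\frac{(x-\mu)^2}{2\alpha}.
\]
Hence $M_{ij}\log(\widehat M_{ij}/M_{ij})\le2\alpha(Z_{ij}-Z_{ij}^2)$. As $Y_{ij}\ge0$, the sum is at least $(F_{\Omega,Y}(\widehat M)-F_{\Omega,Y}(M))/(2\alpha)\ge0$.
\end{proof}

\begin{lemma}
\label{lem:round}
For each integer $k\ge1$ there is a set $\mathcal{N}$ of at most $e^{5kd}$ pairs $(B,V)$ of $d_1\times d_2$ matrices, each satisfying
\begin{equation}
|B_{ij}|\le1,\quad 0\le V_{ij}\le2,\quad\sum_{i,j}V_{ij}\le\frac{16rn}{k},
\label{eq:family}
\end{equation}
with the following property. Whenever $\|Z\|_\infty\le1/2$ and $\|Z\|_*\le\sqrt{rn}$, there is a random pair $(B,V)\in\mathcal{N}$, with $V$ nonrandom, such that for all $i,j$,
\begin{equation}
|\E B_{ij}-Z_{ij}|\le V_{ij},\qquad|\E B_{ij}^2-Z_{ij}^2|\le V_{ij}.
\label{eq:moments}
\end{equation}
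\end{lemma}

\begin{proof}
\emph{The family.} Let $L_q=\{x\in\mathbb{Z}^q:\|x\|_1\le2q\}$. Then
\[
|L_q|\le\sum_{x\in\mathbb{Z}^q}2^{2q-\|x\|_1}=4^q3^q=12^q.
\]
Let $\mathcal{N}$ consist of all pairs $(\clip(A),V)$ with
\begin{equation}
A=\frac{\sqrt r}{k}\sum_{t=1}^kx^{(t)}y^{(t)\top},\quad
V_{ij}=\min\Bigl\{2,\frac{4r|a_ib_j|}{k}\Bigr\},
\label{eq:AV}
\end{equation}
where $a,x^{(t)}\in L_{d_1}$ and $b,y^{(t)}\in L_{d_2}$. These pairs satisfy (\ref{eq:family}), and $|\mathcal{N}|\le12^{(k+1)d}\le144^{kd}\le e^{5kd}$.

\emph{Rounding.} Given $Z$, multiply its $\ell$th left and right singular vectors by $(\sigma_\ell d_1/\sqrt{rn})^{1/2}$ and $(\sigma_\ell d_2/\sqrt{rn})^{1/2}$, respectively, where $\sigma_\ell$ is the singular value. Call the results $f_\ell$ and $g_\ell$, so that $Z=\sqrt r\sum_\ell f_\ell g_\ell^\top$. With independent uniform signs $\xi_\ell$, put
\[
u=\sum_\ell\xi_\ell f_\ell,\qquad v=\sum_\ell\xi_\ell g_\ell.
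\]
Then $\sqrt r\,\E uv^\top=Z$. By orthogonality and $\sum_\ell\sigma_\ell\le\sqrt{rn}$, we always have $\|u\|_2^2\le d_1$ and $\|v\|_2^2\le d_2$. Therefore
\[
a_i=1+\lfloor\E u_i^2\rfloor,\qquad b_j=1+\lfloor\E v_j^2\rfloor
\]
define vectors $a\in L_{d_1}$ and $b\in L_{d_2}$. Expanding in the signs and applying Cauchy--Schwarz gives
\[
\E u_i^2v_j^2\le\E u_i^2\,\E v_j^2+2(\E u_iv_j)^2\le3a_ib_j.
\]

Now set $x_i=\lfloor u_i+\theta\rfloor$ and $y_j=\lfloor v_j+\theta'\rfloor$, where $\theta,\theta'$ are uniform on $[0,1)$ and independent of each other and of the signs. Since $\|x\|_1\le\|u\|_1+d_1\le2d_1$, we have $x\in L_{d_1}$, and likewise $y\in L_{d_2}$. Given the signs, $x_i$ and $y_j$ are independent, with means $u_i$ and $v_j$ and variances at most $1/4$. Thus $\sqrt r\,\E xy^\top=Z$ and, as $a_i,b_j\ge1$,
\[
\E x_i^2y_j^2\le\E\bigl[(u_i^2+\tfrac14)(v_j^2+\tfrac14)\bigr]\le4a_ib_j.
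\]
Define $A$ and $V$ by (\ref{eq:AV}), using these $a,b$ and $k$ independent copies of $(x,y)$, and let $B=\clip(A)$. Then $(B,V)\in\mathcal{N}$ and
\[
\E A_{ij}=Z_{ij},\qquad\operatorname{Var}A_{ij}\le4ra_ib_j/k.
\]

\emph{Clipping.} Fix an entry and drop its indices. Since $|Z|\le1/2$,
\[
|B-A|=(|A|-1)_+\le(|A-Z|-\tfrac12)_+\le(A-Z)^2,
\]
so $|\E B-Z|\le\operatorname{Var}A$. Taking expectations in
\[
2Z(B-Z)\le B^2-Z^2\le A^2-Z^2
\]
then gives $|\E B^2-Z^2|\le\operatorname{Var}A$. Both errors are also at most $2$, because $|B|,|Z|\le1$. This proves (\ref{eq:moments}).
\end{proof}

The next lemma concerns the sum in Lemma \ref{lem:quad}, with $B$ in place of $Z$ and the tolerances added:
\[
G(B,V)=\!\!\sum_{(i,j)\in\Omega}\!\Bigl[\frac{Y_{ij}}{M_{ij}}\bigl(B_{ij}-B_{ij}^2+2V_{ij}\bigr)-B_{ij}+V_{ij}\Bigr].
\]

\begin{lemma}
\label{lem:chernoff}
Fix $(B,V)\in\mathcal{N}$ and $\tau>0$. With probability at least $1-e^{-\tau}$ over $\Omega$ and $Y$,
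\begin{equation}
G(B,V)\le p\sum_{i,j}\bigl(6V_{ij}-\tfrac14B_{ij}^2\bigr)+16\kappa\tau.
\label{eq:chernoff}
\end{equation}
\end{lemma}

\begin{proof}
Let $\lambda=1/(16\kappa)$, so that $\lambda$ and every $\lambda/M_{ij}$ are at most $1/16$. Fix an entry, drop its indices, and put
\[
s=B-B^2+2V,\qquad h=sY/M-B+V.
\]
By (\ref{eq:family}), $|s|\le2|B|+2V\le6$ and $s^2\le8B^2+16V$. The Poisson moment generating function and the inequality $e^t-1\le t+t^2$ for $|t|\le1$ give
\begin{align*}
\log\E e^{\lambda h}&=M(e^{\lambda s/M}-1)+\lambda(V-B)\\
&\le\lambda\bigl(3V-B^2+\tfrac1{16}s^2\bigr)\\
&\le\lambda\bigl(4V-\tfrac12B^2\bigr)=:w.
\end{align*}
Since $|w|\le1/2$, the same inequality yields
\[
e^w-1\le w+\tfrac12|w|\le\lambda\bigl(6V-\tfrac14B^2\bigr).
\]
The indicator $\delta$ that the entry is observed is independent of $Y$, so
\[
\E e^{\lambda\delta h}\le1+p(e^w-1)\le\exp\bigl(\lambda p(6V-\tfrac14B^2)\bigr).
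\]
Multiply over the independent entries and apply Markov's inequality to $e^{\lambda G(B,V)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\varepsilon=\sqrt{\kappa rd/m}$. The MSE never exceeds $\alpha^2$, so in proving (\ref{eq:new}) we may assume $\varepsilon\le1$. Take $\mathcal{N}$ from Lemma \ref{lem:round} with $k=\lceil r/\varepsilon\rceil\le2r/\varepsilon$. This set does not depend on the data. By Lemma \ref{lem:chernoff} with $\tau=6kd$ and a union bound, (\ref{eq:chernoff}) holds for all pairs in $\mathcal{N}$ with probability at least $1-e^{-kd}\ge1-e^{-d}$.

Fix data $(\Omega,Y)$ in this event and let $Z=(\widehat M-M)/(2\alpha)$. Since $M,\widehat M\in\mathcal{S}$, we have $\|Z\|_\infty\le1/2$ and $\|Z\|_*\le\sqrt{rn}$. Let $(B,V)$ be the random pair that Lemma \ref{lem:round} assigns to $Z$. From now on, $\E$ refers only to this rounding. By (\ref{eq:moments}),
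\begin{align*}
\E(B_{ij}-B_{ij}^2+2V_{ij})&\ge Z_{ij}-Z_{ij}^2,\\
\E(-B_{ij}+V_{ij})&\ge-Z_{ij},
\end{align*}
so $\E G(B,V)\ge0$ by Lemma \ref{lem:quad}. Averaging (\ref{eq:chernoff}), and using $\E B_{ij}^2\ge Z_{ij}^2-V_{ij}$ and (\ref{eq:family}), we get
\[
\frac p4\|Z\|_F^2\le\frac{25p}{4}\sum_{i,j}V_{ij}+96\kappa kd\le\frac{100rm}{k}+96\kappa kd.
\]
Multiplying by $16\alpha^2/m$ gives
\[
\frac{\|M-\widehat M\|_F^2}{n}\le1600\alpha^2\Bigl(\frac rk+\frac{k\varepsilon^2}{r}\Bigr)\le4800\alpha^2\varepsilon,
\]
which is (\ref{eq:new}).

It remains to deduce (\ref{eq:old}). The claim is vacuous for $n=1$, so let $n\ge2$. We have $e^{-d}<1/n$, $T/(1-e^{-T})\ge1$, and
\[
\frac{\alpha(e^2-2)+3\log n}{\beta}\ge1+\frac1\beta\ge\sqrt\kappa.
\]
Since $8C'=4800$, the right side of (\ref{eq:old}) is at least that of (\ref{eq:new}), even without its last square root. This proves the remaining assertions.
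\end{proof}

\end{document}
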